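# Identifiability of Flow Distributions from Link Measurements under Multipath and Random Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the traffic measured on all links of a directed graph determines the distributions of the origin-destination flows, assuming that different pairs of opposite flows (connections) are independent. Singhal and Michailidis obtained identifiability in a latent variable model under balanced, single-path, minimum weight routing on a symmetric graph, and left multipath routing open. (i) For non-negative volumes, we give a necessary and sufficient condition for identifiability up to shift on an arbitrary graph. It requires no moments and allows any dependence within a connection. The splitting of flows over paths may be random and unknown, provided that connections remain independent. (ii) When all splittings over the minimum weight paths of a symmetric graph are allowed, the condition fails for a connection exactly when it and another connection are the diagonals of a rectangle in the graph metric. (iii) On a symmetric graph, the absence of such rectangles is also necessary and sufficient for link covariances to determine flow covariances under every fixed minimum weight routing. This settles the open problem. We also obtain exact criteria for asymmetric weights when minimum weight paths are unique.

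## 1 Introduction

Network operators can count the packets and bytes on each link at little cost. For planning and fault detection they need the traffic between each origin and destination, which is much harder to measure. There are usually far more flows than links, so one set of link counts does not determine the flow volumes. The joint distribution of the link counts may nevertheless determine the distribution of the flows.

Whether it does depends on the routing. Routers commonly divide a flow among several paths of equal weight, in proportions that fluctuate and are seldom recorded. In addition, a flow is correlated with its reverse flow, because of acknowledgments and two-way sessions. This paper determines when flow distributions can be recovered in the presence of both features.

### 1.1 Literature Review

Vardi [14] proved that the rates of independent Poisson flows are identifiable when the binary routing matrix has distinct non-zero columns. He also considered Markovian random routing. Hazelton [4] extended the identifiability result to independent route flows whose support is the set of non-negative integers, and Lev-Ari, Ephraim and Mark [8] used higher order cumulants to estimate Poisson rates. Cao et al. [1] studied independent Gaussian flows, for which a rank condition on products of rows of the routing matrix is decisive. Chen, Cao and Bu [2] showed that, for binary routing, the same condition identifies independent flows up to shift if they have finite means and their characteristic functions are analytic or free of zeros.

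The closest work is that of Singhal and Michailidis [11]. Their Independent Connections model allows dependence between a flow and its reverse, between packet and byte counts, and over time. They reduced identifiability to a rank condition and verified it for balanced, single-path, minimum weight routing on a symmetric graph. Their longest-path argument draws on Soule et al. [13]. They asked whether the latent variable structure can be removed [11, Section 7.1] and whether the rank condition survives when flows are split over several paths [11, Section 7.3]. Structural models for packet and byte volumes were developed later in [12].

Our analytic tools come from the characterization of distributions by linear forms [3, 5, 6, 7, 10]. In particular, eliminating the terms of a functional equation one at a time, until a polynomial remains, is a classical technique. We also borrow from [11, 13] the idea of ordering connections by length.

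### 1.2 Problem Formulation and Basic Notation

Let $G=(V,E)$ be a finite directed graph with $L$ links. Paths have no repeated nodes, and a path or walk is identified with the vector in $\mathbb R^L$ that counts its uses of each link. A *routing vector* from $s$ to $t\ne s$ is a convex combination of paths from $s$ to $t$. A prime denotes transposition.

For a node $x$, let $I_x$ be the indicator vector of the links entering $x$. Let $D_x$ be the indicator of the links leaving $x$, minus $I_x$. Every routing vector $a$ from $s$ to $t$ satisfies

$$I_t'a=1,\qquad I_s'a=0,\qquad D_x'a=\delta_{xs}-\delta_{xt}. \tag{1}$$

A *connection* $j=\{s,t\}$ consists of the flows $(s,t)$ and $(t,s)$. We fix any set of $m$ distinct connections whose flows can be routed.

In the setting of [11], the two flows of $j$ have known routing vectors $a_j$ and $\bar a_j$. Put $A_j=(a_j,\bar a_j)$. If connections are independent, the cross-covariance matrix of two types of link measurement has the form

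$$\bar B(M_1,\dots,M_m)=\sum_j A_jM_jA_j', \tag{2}$$

where $M_j$ is the corresponding $2\times2$ cross-covariance for connection $j$. We call the linear map $\bar B$ *full rank* if it is injective. Its restriction $\bar B_c$ to symmetric $M_j$ applies when there is one type of measurement. These maps are the matrices (18) and (19) of [11].

A graph with positive link weights is *symmetric* if every link has a reverse link of the same weight. A routing is *balanced* if each $\bar a_j$ is obtained from $a_j$ by reversing all links. The result that we extend is the following.

> **[11, Proposition 4].** If the graph is symmetric, each flow follows a single minimum weight path, and the routing is balanced, then $\bar B$ is full rank.

Our arguments are built around the *round trip vector*

$$b_j=a_j+\bar a_j .$$

To see its role, take the cycle $1,2,3,4$ with links of unit weight in both directions. Split each flow between opposite nodes equally over its two shortest paths. The round trip vectors of $\{1,3\}$ and $\{2,4\}$ then both equal $1/2$ on all eight links. Adding a random amount to both flows of $\{1,3\}$ has the same effect on the links as adding it to both flows of $\{2,4\}$. Hence the quoted result does not extend to all multipath routings. We will show that a weighted version of this configuration is the only source of failure on symmetric graphs.

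### 1.3 Main Contributions

Our three main results assume that all links are observed and that different connections are independent.

Proposition 1 is a necessary and sufficient condition for the non-negative volumes of a connection to be identifiable up to shift. It holds on every graph, and the routing vectors may be random and unknown within prescribed convex sets. It needs no latent variable structure, moments, or conditions on characteristic functions. For a fixed routing, the condition is simply that $b_j$ is not proportional to another round trip vector.

Proposition 3 makes this condition explicit for arbitrary random splitting over minimum weight paths, when the graph is symmetric or these paths are unique. On a symmetric graph the obstruction is a rectangle in the graph metric.

Proposition 4 concerns fixed minimum weight routings and does not require non-negative volumes. It contains [11, Proposition 4] and answers the question of [11, Section 7.3]. On a symmetric graph, $\bar B$ is full rank for every splitting if and only if no two connections are the diagonals of a rectangle. Even when rectangles are present, it is full rank for almost every splitting. The proposition also gives an exact criterion for asymmetric weights with unique minimum weight paths.

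Section 2 describes the model. Section 3 treats general routing and Section 4 treats minimum weight routing. Section 5 works out special cases, and Section 6 discusses the limits of the results.

## 2 A General Modeling Framework

**Definition 1.** A *routing policy* assigns to each flow $f=(s,t)$ a non-empty closed convex set $\mathcal A_f$ of routing vectors from $s$ to $t$, called *admissible*. The policy is *fixed* if each $\mathcal A_f$ has one element, and *single-path* if in addition that element is a path.

There are $K$ types of measurement, such as packet and byte counts in several time intervals. For type $r$, flow $f$ has a random volume $X_f^{(r)}\ge0$ and a random routing vector $a_f^{(r)}\in\mathcal A_f$. Its *load* and the observed link vector are

$$Z_f^{(r)}=X_f^{(r)}a_f^{(r)},\qquad Y^{(r)}=\sum_f Z_f^{(r)} .$$

Thus a load is any random element of the convex cone $\mathcal C_f=\{xa:x\ge0,\ a\in\mathcal A_f\}$.

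The model consists of all distributions under which the families $\{Z_f^{(r)}: f\text{ a flow of }j,\ r\le K\}$ are independent for different connections $j$. Within a connection, the volumes and routing vectors may have any joint distribution. For instance, the splitting may depend on the connection's own traffic, or differ between packets and bytes.

Write $Y=(Y^{(1)},\dots,Y^{(K)})$, and let $X_j\in\mathbb R^{2K}$ collect the volumes of connection $j$.

**Definition 2.** Connection $j$ is *identifiable up to shift* if any two members of the model with $Y\stackrel d=\tilde Y$ satisfy $X_j\stackrel d=\tilde X_j+c$ for some constant vector $c$.

This corresponds to identifiability up to mean in [11]. We say "shift" because means need not exist. The two members may have different routing distributions. If every volume is known to have essential infimum zero, then $c=0$ and the distribution is identified completely.

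For $j=\{s,t\}$, define

$$S_j=\operatorname{span}(\mathcal A_{st}\cup\mathcal A_{ts}),\qquad \mathcal R_j=\operatorname{aff}\mathcal A_{st}+\operatorname{aff}\mathcal A_{ts},$$

where $\operatorname{aff}$ denotes the affine hull. For a fixed policy, $\mathcal R_j=\{b_j\}$.

**Definition 3.** A connection $k\ne j$ *covers* $j=\{s,t\}$ if, for each $x\in\{s,t\}$, some admissible routing vector $a$ of a flow of $k$ has $I_x'a>0$.

In words, the traffic of $k$ can visit both endpoints of $j$.

## 3 Identifiability results for general routing

### 3.1 Identifiability of non-negative flow volumes

The first lemma applies the classical elimination argument [3, 5, 6] to Laplace transforms. The argument leaves an undetermined polynomial, and non-negativity forces it to be affine.

**Lemma 1.** *Let $S_1,\dots,S_m$ be subspaces of $\mathbb R^n$. Let $Z_i\in S_i$, $i\le m$, be independent random vectors with non-negative coordinates. Let $\tilde Z_i$ be a second such family, with $\sum_iZ_i\stackrel d=\sum_i\tilde Z_i$. Suppose that a matrix $T$ vanishes on $S_1\cap S_i$ for every $i\ge2$, and that $TZ_1$ and $T\tilde Z_1$ have non-negative coordinates. Then $TZ_1\stackrel d=T\tilde Z_1+c$ for a constant vector $c$.*

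*Proof.* The case $m=1$ is trivial, so let $m\ge2$. The functions

$$f_i(\theta)=\log Ee^{-\theta'Z_i}-\log Ee^{-\theta'\tilde Z_i}$$

are real analytic on $(0,\infty)^n$ and sum to zero. The directional derivative $\partial_\eta f_i$ vanishes whenever $\eta\perp S_i$.

Take arbitrary vectors $x_2,\dots,x_m$. By assumption,

$$T'x_i\in(S_1\cap S_i)^\perp=S_1^\perp+S_i^\perp .$$

So there is $\eta_i\perp S_i$ with $\eta_i-T'x_i\perp S_1$. Applying $\partial_{\eta_2}\cdots\partial_{\eta_m}$ to $\sum_if_i=0$ removes $f_2,\dots,f_m$ and gives

$$\partial_{T'x_2}\cdots\partial_{T'x_m}f_1=0\quad\text{on }(0,\infty)^n. \tag{3}$$

Fix $\theta\in(0,\infty)^n$ and put

$$g_\theta(x)=\log Ee^{-\theta'Z_1-x'TZ_1}-\log Ee^{-\theta'\tilde Z_1-x'T\tilde Z_1}.$$

Let $\mathbf 1$ be a vector of ones, and choose $\varepsilon>0$ so that $\theta-\varepsilon T'\mathbf 1$ has positive coordinates. The first expectation is the Laplace transform of the non-negative vector $(Z_1,TZ_1)$ at $(\theta-\varepsilon T'\mathbf 1,\ x+\varepsilon\mathbf 1)$, and similarly for the second. Hence $g_\theta$ is real analytic on the connected set where all coordinates of $x$ exceed $-\varepsilon$.

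Near the origin, $g_\theta(x)=f_1(\theta+T'x)$. By (3), all its derivatives of order $m-1$ vanish there. Therefore $g_\theta$ is a polynomial.

Choose $R$ with $P(|Z_1|\le R)\ge1/2$. For $x\ge0$,

$$\tfrac12e^{-R|\theta+T'x|}\le Ee^{-\theta'Z_1-x'TZ_1}\le1 .$$

A similar bound holds for $\tilde Z_1$, so $g_\theta$ grows at most linearly on the non-negative orthant. If its degree were at least two, its leading homogeneous part would vanish on that orthant, and hence everywhere. Thus $g_\theta$ is affine.

Now let $\theta\downarrow0$. By dominated convergence, $g_\theta(x)\to g_0(x)$ for each $x\ge0$. The limit is affine and $g_0(0)=0$, so $g_0(x)=-c'x$ for some $c$. This says that $TZ_1$ and $T\tilde Z_1+c$ have the same Laplace transform on the orthant. Both vectors are bounded below, so they have the same distribution. $\square$

Flow conservation restricts the intersections that occur in a network.

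**Lemma 2.** *Let $j=\{s,t\}$, $k\ne j$ and $z\in S_j\cap S_k$. Write $z$ as a linear combination of elements of $\mathcal A_{st}$ and $\mathcal A_{ts}$. Then the coefficients in each of the two groups sum to the same number*

$$\lambda=I_t'z=I_s'z .$$

*In particular, $z/\lambda\in\mathcal R_j$ if $\lambda\ne0$.*

*Proof.* Let the two sums be $\lambda$ and $\mu$. By (1), $I_t'z=\lambda$, $I_s'z=\mu$ and $D_s'z=-D_t'z=\lambda-\mu$. At least one node $x\in\{s,t\}$ is not an endpoint of $k$. Since $z\in S_k$, we have $D_x'z=0$ at that node. Hence $\lambda=\mu$. $\square$

**Proposition 1.** *In the model of Section 2, for any graph, routing policy and $K$, connection $j$ is identifiable up to shift if and only if*

$$\mathcal R_j\cap S_k=\emptyset\quad\text{for every connection }k\ne j. \tag{4}$$

*Proof.* Let $j=\{s,t\}$ and assume (4). For each connection $k$, add the loads of its two flows and stack the $K$ types. This gives independent non-negative vectors $Z_k\in S_k^K$ with sum $Y$. Let $T$ apply $I_t'$ and $I_s'$ to each of the $K$ blocks. By (1), $TZ_j=X_j$. By Lemma 2 and (4), $T$ vanishes on $S_j^K\cap S_k^K=(S_j\cap S_k)^K$ for $k\ne j$. Lemma 1 now gives identifiability.

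Conversely, let $z\in\mathcal R_j\cap S_k$ with $k=\{u,v\}\neq j$. Write

$$z=z_{st}+z_{ts}=z_{uv}+z_{vu},\qquad z_f\in\operatorname{span}\mathcal A_f,\qquad I_t'z_{st}=1 .$$

Since $\mathcal C_f$ is a convex cone, $z_f=z_f^+-z_f^-$ for some $z_f^\pm\in\mathcal C_f$. Let $W$ take the values $0$ and $1$ with equal probability. Then $z_f^-+Wz_f$ always lies in $\mathcal C_f$.

In the first member of the model, give the flows of $j$ the loads $z_f^-+Wz_f$ and the flows of $k$ the loads $z_f^-$. In the second, exchange the roles of $j$ and $k$. Use these loads for every type, and set all other loads to zero. In both cases $Y^{(r)}=\sum_fz_f^-+Wz$. The volume of $(s,t)$ is a constant plus $W$ in the first member and a constant in the second. Hence $j$ is not identifiable up to shift. $\square$

**Corollary.** *In the model of Section 2 with a fixed policy, $j$ is identifiable up to shift if and only if $b_j$ is not proportional to $b_k$ for any $k\ne j$.*

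*Proof.* Condition (4) fails exactly when $b_j=\lambda a_k+\mu\bar a_k$ for some $k\ne j$. Lemma 2, with $j$ and $k$ exchanged, forces $\lambda=\mu$. $\square$

*Remark.* The failure in Proposition 1 is not confined to degenerate distributions. Add to both members the loads of any further member of the model, independent of $W$. The link distributions still agree. The Laplace transforms of the two volumes of $(s,t)$ differ by an exponential factor times $Ee^{-xW}$, so these volumes are still not shifts of each other.

### 3.2 Identifiability of second order cumulants

For the rest of Section 3 the policy is fixed and volumes may take any real values. Define

$$\mathcal N=\Big\{c\in\mathbb R^m:\sum_jc_jb_jb_j'=0\Big\}.$$

Since $A_j\mathbf 1=b_j$, each $c\in\mathcal N$ gives a null vector $(c_j\mathbf 1\mathbf 1')_j$ of both $\bar B$ and $\bar B_c$.

Define also the $m\times m$ matrix

$$Q_{jk}=(I_s'b_k)(I_t'b_k),\qquad j=\{s,t\}.$$

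Its diagonal entries equal one. For $k\ne j$, the entry $Q_{jk}$ is non-zero exactly when $k$ covers $j$. Multiplying $\sum_kc_kb_kb_k'=0$ by $I_s'$ on the left and $I_t$ on the right shows that

$$\mathcal N\subseteq\ker Q. \tag{5}$$

**Proposition 2.** *Consider a fixed routing on any graph.*

1. *Suppose that, for each node $x$, the covering relation has no directed cycle among the connections with endpoint $x$. Then*
$$\ker\bar B=\ker\bar B_c=\{(c_j\mathbf 1\mathbf 1')_j:c\in\mathcal N\}. \tag{6}$$
2. *If the covering relation has no directed cycle at all, then $\det Q=1$ and $\bar B$ is full rank.*

*Proof.* We first show that the vectors $b_j$, $j\ni x$, are linearly independent. Suppose that $\sum_{k\ni x}\alpha_kb_k=0$ with some coefficient non-zero. Among the connections with non-zero coefficients, choose $j=\{x,y\}$ that none of the others covers. Each of the others has $I_x'b_k=1$, and therefore $I_y'b_k=0$. Applying $I_y'$ gives $\alpha_j=0$, a contradiction.

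Now let $(M_j)\in\ker\bar B$. With $e=(1,0)'$, expand

$$M_j=\gamma_jee'+\alpha_je\mathbf 1'+\beta_j\mathbf 1e'+c_j\mathbf 1\mathbf 1'.$$

Then (2) becomes

$$\sum_k\big(\gamma_ka_ka_k'+\alpha_ka_kb_k'+\beta_kb_ka_k'+c_kb_kb_k'\big)=0. \tag{7}$$

By (1), $D_x'b_k=0$ for all $x$ and $k$. Also, $D_x'a_k=\pm1$ if $x\in k$, and $D_x'a_k=0$ otherwise.

For $j=\{s,t\}$, multiply (7) by $D_s'$ on the left and $D_t$ on the right. Only $-\gamma_j$ remains, so every $\gamma_j$ is zero. Next multiply (7) by $D_x'$ on the left. This gives $\sum_{k\ni x}\pm\alpha_kb_k'=0$, so every $\alpha_k$ is zero by the linear independence above. Multiplying on the right shows in the same way that every $\beta_k$ is zero. What is left of (7) says that $c\in\mathcal N$. This proves part 1.

If there is no cycle at all, $Q$ is triangular for a suitable ordering of the connections. Hence $\det Q=1$, and part 2 follows from (5) and (6). $\square$

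### 3.3 Identifiability of higher order cumulants

Full rank of $\bar B$ controls more than covariances. The next lemma is a vector form of a known principle; compare [6, 10] and [2, Theorem 2]. We include the proof to show that neither binary routing nor latent variables are needed.

**Lemma 3.** *Suppose $\bar B$ is full rank. Let $(X_j)$ and $(\tilde X_j)$ be two families of independent random vectors in $\mathbb R^{2K}$ that give the same distribution of $Y$. Then their characteristic functions satisfy*

$$\psi_j(x)=e^{ic_j'x}\tilde\psi_j(x)$$

*near the origin, for real vectors $c_j$. The identity holds everywhere if all these functions are real analytic on $\mathbb R^{2K}$, or if none of them has a zero.*

*Proof.* Let $F_j$ be block diagonal with $K$ copies of $A_j$, so that $Y=\sum_jF_jX_j$. Let $U$ be an open ball about the origin on which no $\psi_j(F_j'\theta)$ or $\tilde\psi_j(F_j'\theta)$ vanishes. In the zero-free case, take $U$ to be the whole space.

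Let $g_j$ be the continuous logarithm of $\psi_j(F_j'\theta)/\tilde\psi_j(F_j'\theta)$ on $U$ with $g_j(0)=0$. The $g_j$ sum to zero, and $g_j$ is constant along directions in $\ker F_j'$. Convolve them with one smooth probability density of small support. Both properties persist on a slightly smaller ball.

The Hessian of the $j$th smoothed function is symmetric and annihilates $\ker F_j'$. Each of its $K^2$ blocks therefore has the form $A_jM_jA_j'$. The Hessians sum to zero, so full rank of $\bar B$, applied to real and imaginary parts, makes each Hessian vanish. Shrinking the support shows that $g_j$ is affine on $U$.

Since $g_j(0)=0$ and $g_j(-\theta)=\overline{g_j(\theta)}$, we have $g_j(\theta)=i\xi_j'\theta$ with $\xi_j$ real. The vector $\xi_j$ is orthogonal to $\ker F_j'$, so $\xi_j=F_jc_j$ for some $c_j$. By (1), $A_j$ has rank two, so $F_j'$ is onto. This proves the identity near the origin, and everywhere in the zero-free case. In the analytic case it extends by continuation. $\square$

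Thus full rank of $\bar B$ identifies all joint cumulants of order at least two that exist. It also identifies the distribution up to shift within the class of infinitely divisible laws, which includes the Gaussian and stable laws.

## 4 Identifiability under minimum weight routing

Let $w$ be a vector of positive link weights, and let $d(s,t)$ be the minimum weight of a path from $s$ to $t$. A policy is a *minimum weight policy* if every admissible routing vector is a convex combination of minimum weight paths. The *full* minimum weight policy admits all such combinations.

For $j=\{s,t\}$, put $\rho_j=d(s,t)+d(t,s)$. Every closed walk through $s$ and $t$ has weight at least $\rho_j$.

**Definition 4.** A *tour* of $j=\{s,t\}$ is a closed walk through $s$ and $t$ of weight $\rho_j$. Two distinct connections are *twins* if they have a common tour. On a symmetric graph, $\{s,t\}$ and $\{u,v\}$ are the *diagonals of a rectangle* if, for some $p,q>0$,

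$$d(s,u)=d(t,v)=p,\qquad d(u,t)=d(v,s)=q,\qquad d(s,t)=d(u,v)=p+q .$$

Rectangles are the pseudo-linear quadruples of Menger [9]. Their four nodes are distinct.

**Lemma 4.**

1. *Consider a minimum weight policy, and suppose the graph is symmetric or the policy is single-path. If $k$ covers $j$, then $\rho_j\le\rho_k$. Equality implies that $j$ and $k$ are twins.*
2. *If $j$ and $k$ are twins, some single-path minimum weight routing has $b_j=b_k$.*
3. *On a symmetric graph, two connections are twins if and only if they are the diagonals of a rectangle.*

*Proof.* Write $j=\{s,t\}$ and $k=\{u,v\}$.

For part 1, we find a tour of $k$ through both $s$ and $t$. Under a single-path policy, the two paths of $k$ form one. On a symmetric graph, each of $s,t$ lies on a minimum weight path between $u$ and $v$, and such paths can be reversed. So we can go from $u$ to $v$ through $s$ and return through $t$. In either case $\rho_j\le\rho_k$, and under equality this walk is also a tour of $j$.

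For part 2, cut a common tour at $s$ and $t$. The two pieces have total weight $d(s,t)+d(t,s)$, so each has minimum weight. As weights are positive, both are paths. Route the flows of $j$ on them, and route those of $k$ by cutting the same tour at $u$ and $v$.

For part 3, joining the consecutive corners $s,u,t,v$ of a rectangle by minimum weight paths gives a common tour. Conversely, suppose there is a common tour. Then $d(s,t)=d(u,v)=\ell$, say. Cut the tour at $s$ and $t$ into two minimum weight paths. If $u$ and $v$ lay on the same one, we would have $d(u,v)<\ell$, because $k\ne j$. So, after renaming, the tour visits four distinct nodes in the order $s,u,t,v$.

The four arcs are parts of minimum weight paths, so their weights $p_1,\dots,p_4$ are the distances between their ends. We have $p_1+p_2=p_3+p_4=\ell$. The sums $p_2+p_3$ and $p_4+p_1$ are at least $\ell$ and add up to $2\ell$, so both equal $\ell$. Hence $p_1=p_3$ and $p_2=p_4$. $\square$

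### 4.1 Random splitting

**Proposition 3.** *Consider the model of Section 2 with positive link weights.*

1. *Under any minimum weight policy, $j$ is identifiable up to shift if there is no connection $k$ such that $j$ and $k$ cover each other.*
2. *Suppose the graph is symmetric, or each flow has a unique minimum weight path. Under the full minimum weight policy, $j$ is identifiable up to shift if and only if it has no twin. In the symmetric case, this means that no connection forms a rectangle with $j$ as the other diagonal.*

*Proof.* Suppose $j=\{s,t\}$ is not identifiable up to shift. By Proposition 1, there is $z\in\mathcal R_j\cap S_k$ for some $k=\{u,v\}\ne j$. Since $I_s'z=I_t'z=1$ and $z\in S_k$, connection $k$ covers $j$.

Every admissible routing vector from $x$ to $y$ has weight $d(x,y)$. As $z\in\mathcal R_j$, this gives $w'z=\rho_j$. Now expand $z$ in the routing vectors of $k$. By Lemma 2, both coefficient sums equal $\lambda=I_u'z=I_v'z$, so $w'z=\lambda\rho_k$. Therefore $\lambda=\rho_j/\rho_k\neq0$. Since $z\in S_j$, connection $j$ covers $k$. This proves part 1.

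Under either hypothesis of part 2, Lemma 4(1) shows that connections which cover each other are twins. So a connection without a twin is identifiable up to shift. If $j$ has a twin $k$, Lemma 4(2) supplies a vector in $\mathcal R_j\cap S_k$, and Proposition 1 shows that $j$ is not identifiable. The last assertion is Lemma 4(3). $\square$

### 4.2 Fixed splitting

**Proposition 4.** *The following hold for fixed minimum weight routings.*

1. *Suppose the graph is symmetric or the routing is single-path. If no connection covers one of its twins, then $\bar B$ is full rank.*
2. *On a symmetric graph, $\bar B$ is full rank for every such routing if and only if no two connections are the diagonals of a rectangle. If two connections are, then $\bar B$ and $\bar B_c$ both fail to be full rank for some balanced routing.*
3. *On a symmetric graph, the null space of $\bar B$ is always given by (6). It is trivial for Lebesgue-almost every choice of the proportions in which the flows are split over their minimum weight paths.*
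4. *For arbitrary positive weights, suppose each flow has a unique minimum weight path. Then $\bar B$ is full rank if and only if the round trip vectors are distinct.*

*Proof.* In part 1, Lemma 4(1) shows that $\rho_j<\rho_k$ whenever $k$ covers $j$. The covering relation therefore has no cycle, and Proposition 2(2) applies.

In part 2, sufficiency follows from part 1 and Lemma 4(3). For the converse, let $j$ and $k$ be the diagonals of a rectangle. Let $C$ be a common tour through its four corners, and let $\bar C$ be the reverse of $C$. Send half of each of the four flows along $C$ and half along $\bar C$. Route the other connections in any balanced way on minimum weight paths. The resulting routing is balanced and uses only minimum weight paths, and

$$b_j=b_k=\tfrac12(C+\bar C).$$

Hence $\mathcal N\ne\{0\}$.

For part 3, connections with a common endpoint are not twins, by Lemma 4(3). Among them, covering strictly increases $\rho$. Proposition 2(1) therefore gives (6).

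The proportions range over a product of simplices, and $\det Q$ is a polynomial in them. Evaluate it at a balanced single-path routing. There, if $k$ covers $j$, both endpoints of $j$ lie on the one path used by $k$, so $\rho_j<\rho_k$. Thus $\det Q=1$ at this point. The polynomial is consequently non-zero almost everywhere, and (5) and (6) complete the proof of part 3.

In part 4, twins have equal round trip vectors, by Lemma 4(2) and uniqueness of the routing. If the $b_j$ are distinct, there are no twins and part 1 applies. If two of them coincide, then $\mathcal N\ne\{0\}$. $\square$

The proof of part 3 shows that a balanced single-path routing on a symmetric graph satisfies the hypothesis of part 1. Hence part 1 contains [11, Proposition 4]. Whenever Proposition 4 gives full rank, Lemma 3 gives identifiability of higher order cumulants and of stable distributions, with arbitrary dependence within connections.

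## 5 Special cases

### 5.1 Independent flows

If a flow is also independent of its reverse, no condition on the routing remains.

**Proposition 5.** *Take any graph, any set of flows and any routing policy. Suppose that volumes are non-negative and that the loads of different flows are independent. Within this model, the distribution of $(X_f^{(1)},\dots,X_f^{(K)})$ is identifiable up to shift for every flow $f$.*

*Proof.* Let $f=(s,t)$, let $g\ne f$, and take $z\in\operatorname{span}\mathcal A_f\cap\operatorname{span}\mathcal A_g$. By (1),

$$I_t'z=D_s'z=-D_t'z .$$

If $g=(t,s)$, then (1) applied to $g$ gives $I_t'z=0$. Otherwise one of $s,t$ is not an endpoint of $g$, so $D_s'z=0$ or $D_t'z=0$. In every case $I_t'z=0$. Now apply Lemma 1 to the stacked loads of the individual flows. $\square$

The policy here may admit all paths, so nothing about the routing needs to be known. Reverse flows need not be present, so directed acyclic graphs are included. So is the directed four-cycle of [11, Section 7.2], on which link covariances do not determine the variances of independent flows.

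### 5.2 Grids with equal splitting

**Proposition 6.** *Consider the $n_1\times n_2$ grid with links of unit weight in both directions, and let every pair of nodes be a connection. Suppose each node divides a flow equally among the neighbors closer to its destination. Then*

$$\dim\ker\bar B=(n_1-1)(n_2-1).$$

*In the model of Section 2, the connections that are not identifiable up to shift are exactly the diagonals of the unit squares.*

*Proof.* If two connections are twins, each lies in the axis-parallel box spanned by the other. They are therefore the two diagonals of one box, with side lengths $g,h\ge1$. The two flows of one diagonal pass through either remaining corner in fractions $2^{-g}$ and $2^{-h}$, in some order.

Order the connections by $\rho$, keeping twins adjacent. By Lemma 4(1), $Q$ is block triangular. Its diagonal blocks are $(1)$ or

$$\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix},\qquad\sigma=(2^{-g}+2^{-h})^2 .$$

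Such a block is singular only when $g=h=1$, and then its nullity is one. By (5), $\dim\mathcal N$ is at most the number of unit squares.

The two diagonals of each unit square have equal round trip vectors. This gives one element of $\mathcal N$ per square. These elements have disjoint supports, so they form a basis, and Proposition 4(3) gives the dimension formula.

Finally, $b_j=\lambda b_k$ gives an element of $\mathcal N$ with support $\{j,k\}$. So proportional round trips occur only for diagonals of unit squares. The corollary of Proposition 1 completes the proof. $\square$

### 5.3 Measurements on a subset of the links

Let the matrix $H$ select the monitored links, and suppose $m\ge2$. In the model of Section 2, connection $j=\{s,t\}$ is identifiable up to shift from $(HY^{(r)})_{r\le K}$ if and only if, for every $k\ne j$,

$$z\in S_j,\quad y\in S_k,\quad Hz=Hy\quad\Longrightarrow\quad I_s'z=I_t'z=0 .$$

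For sufficiency, taking $y=0$ shows that the volumes of $j$ are a linear function $T$ of its monitored loads. The condition then says that $T$ vanishes on $HS_j\cap HS_k$, and Lemma 1 applies. For necessity, repeat the construction in Proposition 1, using $z$ for connection $j$ and $y$ for connection $k$.

## 6 Discussion and Concluding Remarks

For independent connections with non-negative volumes, identifiability can be decided by comparing connections two at a time. Under minimum weight routing on a symmetric graph, it can fail only on a rectangle. We close with two examples that show why the hypotheses are there, and with some open questions.

### 6.1 Non-negativity and a counter-example

Take the cycle on eight nodes with links of unit weight in both directions, and its four antipodal connections. Let connection $i$ send a fraction $\alpha_i$ of each of its flows clockwise, with the $\alpha_i$ distinct. If $C$ and $\bar C$ are the two orientations of the cycle, then

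$$b_i=\alpha_iC+(1-\alpha_i)\bar C .$$

No two of these vectors are proportional, so non-negative volumes are identifiable up to shift. However, the four matrices $b_ib_i'$ lie in a space of dimension three, so there is a non-zero $c\in\mathcal N$. Gaussian volumes are therefore not identifiable, and non-negativity cannot be dropped from Proposition 1.

Even for bounded non-negative volumes, no finite number of link moments suffices in this example. Let both volumes of connection $i$ equal $W_i$. The order $r$ cumulant tensor of $Y$ is then $\sum_i\kappa_r(W_i)b_i^{\otimes r}$.

Fix $n\ge2$ and start with each $W_i$ uniform on $[0,1]$. Any sufficiently small change in its first $n$ moments can be produced by adding to its density a small polynomial of degree at most $n$ with integral zero. We can thus change the variance of $W_i$ by $\varepsilon c_i$ and keep its other cumulants up to order $n$ fixed. All link cumulants up to order $n$ are unchanged.

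### 6.2 Asymmetric weights with multiple paths

When weights are asymmetric and flows are split, twins are not the only obstruction. Take unit weight links $u\to s\to v$, $u\to t\to v$ and $v\to u$, with the connections $j=\{s,t\}$ and $k=\{u,v\}$. Then $\rho_j=6$ and $\rho_k=3$, so $j$ and $k$ are not twins. Yet splitting the flow $(u,v)$ equally gives $b_j=2b_k$.

Proposition 1 still decides identifiability of non-negative volumes in such networks. We do not have a combinatorial description of the asymmetric graphs on which $\bar B$ is full rank for every multipath minimum weight routing.

### 6.3 Dependence and estimation

Our model excludes randomness that is shared between connections, such as a random link failure that reroutes many of them at once. It would be useful to know how much dependence of this kind can be allowed. Our results also concern identifiability only. The example in Section 6.1 shows that estimators covering the whole model cannot rely on a fixed number of moments, and their attainable accuracy remains to be determined.
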